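\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\theoremstyle{remark}
\newtheorem{remm}{Remark}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\Hel}{\operatorname{Hel}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Leb}{\operatorname{Leb}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\cH{\mathcal{H}}
\def\cN{\mathcal{N}}

\title{Mixing and long memory for Gaussian processes sampled at unobserved Poisson times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A smooth stationary Gaussian process is sampled at Poisson times, and only the ordered values are recorded. The process may be analytic or band-limited, hence perfectly predictable. We show that if its spectral density is $|\lambda|^{-2d}\phi(\lambda)$, with $0<d<1/2$, $\phi$ H\"older continuous and $\phi(0)>0$, then the strong mixing coefficients of the recorded sequence decrease to exactly $d/2$. Under short memory we obtain strong mixing and absolute regularity with optimal polynomial exponents, without any condition on the zeros of the spectral density. The effect is due to the loss of the sampling times: if they are recorded, all strong mixing coefficients of an oversampled band-limited process take the maximal value $1/4$.
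\end{abstract}

\section{Introduction}

Many records list the successive values of a signal without saying when they were taken. The layers of a sediment core are ordered but poorly dated, and a moving sensor without a positioning device returns only a list of readings. A simple model for such data is $Y_n=X_{T_n}$, where $X$ is a stationary process and $(T_n)$ is a renewal process that is not observed.

The effect of this sampling on long memory was studied by Philippe and Viano \cite{PV} and by Philippe, Robet and Viano \cite{PRV}. The latter also showed that joint Gaussianity is lost. Partial sums under heavy-tailed sampling are treated in \cite{OP1,OP2}. Our starting point is Proposition~2 of Ould Haye, Philippe and Robet \cite{OPR}. For Poisson sampling and $f_X(\lambda)=|\lambda|^{-2d}\phi(\lambda)$ with $\phi$ regular, it shows that the spectral density of $Y$ is everywhere positive and that
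$$
f_Y(x)=\phi(0)|x|^{-2d}+\frac{\var(X_0)}{2\pi}+o(1),\qquad x\to0 .
$$
To second order, $Y$ thus looks like a long memory signal plus white noise, even when the past of $X$ determines its future. Since $Y$ is not Gaussian, this does not control nonlinear statistics. We ask whether the apparent noise is real: how much does the past of $Y$ know about its remote future?

The usual measures are the strong mixing coefficient
$$
\alpha_Y(n)=\sup\big\{|\P(D\cap D')-\P(D)\P(D')|:\ D\in\sigma(Y_k,k\le0),\ D'\in\sigma(Y_k,k\ge n)\big\}\le\tfrac14
$$
and the coefficient of absolute regularity $\beta_Y(n)\ge\alpha_Y(n)$. The latter is the total variation distance between the joint law of these two half-sequences and the product of their laws.

For Gaussian processes these coefficients are well understood \cite{KR,HSa,IR}, and small values of the spectral density are an obstruction. If $\int\log f_X(\lambda)(1+\lambda^2)^{-1}d\lambda=-\infty$, then $X$ is deterministic and $\alpha_X\equiv1/4$. This happens for all band-limited processes and for the covariances $e^{-t^2}$ and $(1+t^2)^{-b/2}$. Dependence between finite blocks of Gaussian long memory processes is studied in \cite{NS,BT}. For sampled processes, the closest results we know are those of Charlot and Rachdi \cite{CR} and of Brandes, Curato and Stelzer \cite{BCS}, who show that the sample inherits the mixing properties of $X$. They give no information on $\alpha_Y$ when $\alpha_X\equiv1/4$.

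We show that sampling at unobserved times can create mixing. Under long memory, $\alpha_Y(n)\to d/2$ (Theorem~\ref{long}). Under short memory, $Y$ is strongly mixing or absolutely regular, at a rate governed by the smoothness of $f_X$ (Theorem~\ref{short}). In both cases $f_X$ may vanish outside an arbitrarily small band. The same statements are false for the sequence that includes the sampling intervals (Proposition~\ref{stamps}), which is the sequence considered in \cite{BCS}.

The main step is to show that the law of the sample depends on the path in a Lipschitz way. Where the path is steep, a perturbation can be absorbed by moving the sampling times. The sampling times at which the path is nearly flat are sparse, and there the perturbation can be absorbed by a small band-limited component of $X$. Moving Poisson times is a device from the calculus on Poisson space \cite{CP}. The constant $d/2$ comes from two classical Gaussian tools, the duality argument of Helson and Szeg\H{o} \cite{HSz} and Borell's inequality \cite{Bo}.

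We work under the following assumptions.
\begin{itemize}
\item[$H_X$:] $X=(X_t)_{t\in\R}$ is a zero-mean stationary Gaussian process with covariance $\sigma_X(t)=\int e^{i\lambda t}f_X(\lambda)d\lambda$ and $\sigma_X(0)>0$. The density $f_X$ is continuous on $\R\setminus\{0\}$, and $\int|\lambda|^pf_X(\lambda)d\lambda<\infty$ for all $p\ge0$. We take a version with $C^\infty$ paths.
\item[$H_T$:] $(T_k)_{k\in\Z}$ is independent of $X$, $T_0=0$, and the increments are i.i.d.\ exponential with mean 1. We put $Y_k=X_{T_k}$.
\end{itemize}
We write $\hat g(t)=\int e^{i\lambda t}g(\lambda)d\lambda$. We denote by $\Lambda^s$ the H\"older--Zygmund space of order $s>0$ on $\R$. For $s<1$ it consists of the bounded, uniformly $s$-H\"older functions.

Section~\ref{sec:law} studies how the law of the sample depends on the path. Section~\ref{sec:long} treats long memory. Section~\ref{sec:short} treats short memory and the case of observed times. Two technical lemmas are proved in the Appendix.

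\section{Conditional law of the sampled process}\label{sec:law}

Fix $A\ge1$, $0<\kappa\le1/3$ and an integer $r\ge(6A+2)/\kappa$, and put $m=r^2+1$. Let $I=[L,M]$, where $L$ is large and $M\ge L+2$. Constants $C,c>0$ may depend on $f_X$ and on fixed parameters, but never on $L$ or $M$. Let $\cH$ be the real Sobolev space on $I$ with norm
$$
\|z\|^2=\sum_{j=0}^m\int_I w(t)^2|z^{(j)}(t)|^2dt,\qquad w(t)=(L+|t|)^{3\kappa}.
$$
We write $\|z\|_\R$ for the same norm with integration over $\R$. We have $w(t)\le w(t')(1+|t-t'|)$. Hence each $z\in\cH$ has an extension with $\|z\|_\R\le C\|z\|$, and $w|z^{(j)}|\le C\|z\|$ on $I$ for $j<m$.

For a continuous function $z$, let $Q_z$ be the law of the finite list $(z(t_1),\dots,z(t_N))$, where $t_1<\dots<t_N$ are the points of a unit rate Poisson process on $I$. Given a finite set $B\subset I$ and a function $\chi$, let $Q_z^{B,\chi}$ be the law of the list when the times are the points of $B$ together with those of a Poisson process of intensity $\chi^2$. If $0\le\chi\le1$ and $B$ is itself Poisson with intensity $1-\chi^2$, then averaging over $B$ gives $Q_z$.

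We write $\|\cdot\|_1$ for the total variation norm of a signed measure, and $\Hel(P,Q)=\|\sqrt{dP}-\sqrt{dQ}\|_2\le\sqrt2$ for the Hellinger distance. We use the following standard facts.
\begin{itemize}
\item $\|P-Q\|_1\le2\Hel(P,Q)$, $\Hel^2$ is jointly convex, and Markov kernels do not increase $\Hel$.
\item Poisson processes of intensities $\chi^2$ and $\tilde\chi^2$, with $\chi,\tilde\chi\ge0$, are at Hellinger distance at most $\|\chi-\tilde\chi\|_2$.
\item White noise and its shift by $a\in L^2$ are at Hellinger distance at most $\|a\|_2/2$.
\end{itemize}
Finally, let $Z$ be a smooth zero-mean Gaussian process with $\var Z(t)+\var Z'(t)\le Ct^{2\gamma}$ for $t\ge L$. Sobolev's inequality on unit intervals, Gaussian moment bounds and a union bound give, for all $\gamma'>\gamma$ and $c,p>0$,
\begin{equation}\label{sup}
\P\big(|Z(t)|>ct^{\gamma'}\text{ for some }t\ge L\big)=O(L^{-p}).
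\end{equation}

The first lemma absorbs a perturbation by moving the sampling times.

\begin{Lem}\label{move}
Let $b>0$, $z,\eta\in C^2(I)$, and let $\chi:I\to[0,1]$ be $C^1$. Assume that $|z'|\ge\frac34t^{-b}$ on $\supp\chi$, and that on $I$
$$
|z''|\le2t^b,\qquad|\eta'|+|\eta''|\le\tfrac14t^{-b},\qquad|\chi'|\le C_0t^{2b}.
$$
If $\eta=0$ on $B\cup(\partial I\cap\supp\chi)$, then, with $C$ depending only on $C_0$,
$$
\Hel\big(Q_z^{B,\chi},Q_{z+\eta}^{B,\chi}\big)\le C\big\|t^{3b}(|\eta|+|\eta'|)\big\|_{L^2(I)} .
$$
\end{Lem}

\begin{proof}
For $\tau\in[0,1]$ put $z_\tau=z+\tau\eta$ and $v_\tau=\eta/z_\tau'$. On $\supp\chi$ we have $|z_\tau'|\ge t^{-b}/2$ and $|z_\tau''|\le3t^b$, so
\begin{equation}\label{vel}
|v_\tau|\le2t^b|\eta|,\qquad|v_\tau'|\le2t^b|\eta'|+12t^{3b}|\eta| .
\end{equation}
Choose a smooth function $\omega$ equal to 1 near $\supp\chi$. Take its support small enough to avoid the zeros of all the $z_\tau'$ and the set $\partial I\setminus\supp\chi$. The $C^1$ vector field $-\omega v_\tau$ vanishes on $B\cup\partial I$. Its flow $\Phi$ from time $\tau$ to time $\tau+\delta$ is therefore an increasing diffeomorphism of $I$ that fixes $B$.

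Where $\omega=1$, the derivative of $z_\tau$ along a trajectory is $\eta-z_\tau'v_\tau=0$. So for small $\delta$, uniformly in $\tau$, we have $z_{\tau+\delta}\circ\Phi=z_\tau$ on $B\cup\supp\chi$. The map $\Phi$ preserves order and sends the intensity $\chi^2$ to $\tilde\chi^2$, where $(\tilde\chi\circ\Phi)\sqrt{\Phi'}=\chi$. Thus $Q_{z_\tau}^{B,\chi}=Q_{z_{\tau+\delta}}^{B,\tilde\chi}$, and
\begin{align*}
\Hel\big(Q_{z_\tau}^{B,\chi},Q_{z_{\tau+\delta}}^{B,\chi}\big)&\le\|\tilde\chi-\chi\|_2=\big\|\chi-(\chi\circ\Phi)\sqrt{\Phi'}\big\|_2\\
&=\delta\big\|\chi'v_\tau+\tfrac12\chi v_\tau'\big\|_{L^2(\supp\chi)}+o(\delta),
\end{align*}
uniformly in $\tau$. Sum over a partition of $[0,1]$, let its mesh tend to zero, and use \eqref{vel}.
\end{proof}

To handle the flat parts of the path, we split off a small component of $X$. By $H_X$, there are a compact interval $J\subset(0,\infty)$ of positive length and a real even Schwartz function $\psi$ with $\hat\psi^2\le2\pi f_X$ and $\hat\psi=c_0>0$ on $J\cup(-J)$. With $W$ a white noise on $\R$, put
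$$
U(t)=\int_\R\psi(t-u)\theta(u)\,W(du),\qquad\theta(u)=(L+|u|)^{-2\kappa}.
$$
By Plancherel's formula, $\var\mu(U)\le L^{-4\kappa}\var\mu(X)$ for every real compactly supported distribution $\mu$. We can therefore realize $X$ as $X=V+U$, where $V$ is a smooth zero-mean Gaussian process independent of $W$, and
\begin{equation}\label{compare}
(1-L^{-4\kappa})\var\mu(X)\le\var\mu(V)\le\var\mu(X).
\end{equation}
The laws of $U$ and $V$ are invariant under the reflection $\check z(t)=z(-t)$. Also $\var U^{(j)}(t)\le C_jt^{-4\kappa}$ for $t\ge L$.

The proofs of the next two lemmas are given in the Appendix.

\begin{Lem}\label{interp}
There are constants $R,C$ with the following property. Let $B\subset\R$ be finite, with at most $m$ points in each closed interval of length $R$. For every real $h$ with $\|h\|_\R<\infty$, there is a real $g$ with $\supp\hat g\subset J\cup(-J)$, $g=h$ on $B$, and $\|g\|_\R\le C\|h\|_\R$.
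\end{Lem}

\begin{Lem}\label{flat}
For all $j\in\Z$ and $\varepsilon>0$,
$$
\E\Big[\Leb\{t\in[j,j+R+1]:|V'(t)|\le\varepsilon\}^{r^2}\Big]\le C\varepsilon^{r/2}.
$$
\end{Lem}

For $x\in\cH$, let $P_x=\E Q_{x+U}$ be the law of the sample of $x+U$.

\begin{prop}\label{lip}
There is a Borel set $\cN\subset\cH$ with $\P(V|_I\notin\cN)\le CL^{-A}$ such that
$$
\Hel(P_x,P_y)\le C\|x-y\|+CL^{-A}\qquad\text{for all }x\in\cH,\ y\in\cN.
$$
\end{prop}

\begin{proof}
For integers $j\ge\lfloor L\rfloor$, let $\mu_j(y)=\Leb\{t\in I\cap[j,j+R+1]:|y'(t)|\le2t^{-\kappa}\}$. Define
$$
\cN=\Big\{y\in\cH:\ |y''(t)|\le t^\kappa\text{ on }I,\quad\sum_j\mu_j(y)^{r^2}\le L^{-2A}\Big\}.
$$
Lemma~\ref{flat} gives $\E\sum_j\mu_j(V)^{r^2}\le C\sum_jj^{-\kappa r/2}\le CL^{-3A}$. With Markov's inequality and \eqref{sup}, this proves the first assertion.

Fix $y\in\cN$ and put $h=x-y$. Since $\Hel\le\sqrt2$, we may assume that $\|h\|$ is below a small constant. Here and later, $\chi_0:\R\to[0,1]$ is a smooth function equal to 0 on $[-1,1]$ and to 1 outside $(-2,2)$. Put $\chi(t)=\chi_0(t^\kappa y'(t))$. Then $|\chi'|\le Ct^{2\kappa}$, and $|y'|\ge t^{-\kappa}$ on $\supp\chi$.

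Let $B$ be a Poisson process on $I$ of intensity $1-\chi^2$, independent of $U$. Outside an event of probability at most $\sum_j\mu_j(y)^{r^2}\le L^{-2A}$, it has fewer than $r^2$ points in each closed interval of length $R$. Fix such a $B$. Apply Lemma~\ref{interp} to $B\cup\partial I$ and to an extension of $h$. We obtain
$$
h=g+\eta\ \text{ on }I,\qquad\eta=0\ \text{ on }B\cup\partial I,\qquad\|g\|_\R+\|\eta\|\le C\|h\| .
$$
As $\|h\|$ is small, $|\eta'|+|\eta''|\le t^{-\kappa}/4$ on $I$.

Since $g=\psi*g/c_0$, adding $g$ to $U$ amounts to shifting $W$ by $g/(c_0\theta)$. This function has $L^2$ norm at most $C\|h\|$, because $1/\theta\le w$. Writing $\E_U$ for the average over $U$, we get
\begin{equation}\label{step1}
\Hel\big(\E_UQ^{B,\chi}_{x+U},\ \E_UQ^{B,\chi}_{y+\eta+U}\big)\le C\|h\| .
\end{equation}
By \eqref{sup}, $|U'|+|U''|\le t^{-\kappa}/4$ on $I$ outside an event of probability $O(L^{-2A})$. When this bound holds, Lemma~\ref{move} applies with $z=y+U$ and $b=\kappa$. By convexity,
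\begin{equation}\label{step2}
\Hel^2\big(\E_UQ^{B,\chi}_{y+\eta+U},\ \E_UQ^{B,\chi}_{y+U}\big)\le C\|h\|^2+CL^{-2A}.
\end{equation}
Combine \eqref{step1} and \eqref{step2}, and average over $B$, using convexity again.
\end{proof}

We now consider the past and the future together. Let $\Pi=\E[Q_{\check X}\otimes Q_X]$ be the joint law of the samples taken on $-I$ and on $I$, the first being read backwards. Let $\Pi^0$ be the product of its marginals. Put $\xi=\check V|_I$ and $\zeta=V|_I$.

\begin{prop}\label{repr}
There are a probability measure $\nu$ on finite lists and a $C$-Lipschitz map $x\mapsto q_x$ from $\cH$ to the unit ball of $L^2(\nu)$ such that, identifying densities with measures,
$$
\big\|\Pi-\E[q_\xi^2\otimes q_\zeta^2]\big\|_1+\big\|\Pi^0-\E[q_\xi^2]\otimes\E[q_\zeta^2]\big\|_1\le CL^{-A}.
$$
\end{prop}

\begin{proof}
We first give the two sides independent copies of $U$. Let $\tilde W$ be a further independent white noise. Let $W^+$ equal $W$ on $(0,\infty)$ and $\tilde W$ on $(-\infty,0)$, and let $W^-$ be the opposite choice. These two independent white noises define independent copies $U^+,U^-$ of $U$.

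Put $\eta=U^+-U$ and $b=A+1$. Only $u<0$ contributes to $\eta$, so the variances of $\eta(t)$ and of its derivatives decay faster than any power as $t\to+\infty$. By \eqref{sup}, with probability $1-O(L^{-A})$,
$$
|X''|\le t^b\quad\text{and}\quad|\eta|+|\eta'|+|\eta''|\le\tfrac14t^{-4b}\qquad\text{on }I .
$$
Put $\chi(t)=\chi_0(t^bX'_t)\,\chi_0(t^b(t-L))\,\chi_0(t^b(M-t))$. On the above event, Lemma~\ref{move} with $B=\emptyset$ gives $\Hel(Q_X^{\emptyset,\chi},Q_{X+\eta}^{\emptyset,\chi})\le CL^{-A}$. Moreover $\|Q_z-Q_z^{\emptyset,\chi}\|_1\le2\int_I(1-\chi^2)$ for every $z$, and
$$
\E\int_I(1-\chi^2)\le\int_L^\infty\P(|X_t'|\le2t^{-b})\,dt+4L^{-b}\le CL^{-A}.
$$
Hence $\E\|Q_X-Q_{V+U^+}\|_1\le CL^{-A}$. By symmetry, the same holds for $\check X$ and $\check V+\check U^-$. Since $V,U^+,U^-$ are independent,
\begin{equation}\label{dec}
\big\|\Pi-\E[P_\xi\otimes P_\zeta]\big\|_1+\big\|\Pi^0-\E P_\xi\otimes\E P_\zeta\big\|_1\le CL^{-A}.
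\end{equation}

Let $\cN_0$ be a maximal $L^{-A}$-separated subset of $\cN$. It is countable, so some $\nu$ dominates all the $P_y$ with $y\in\cN_0$. By Proposition~\ref{lip}, the map $y\mapsto\sqrt{dP_y/d\nu}$ is $C$-Lipschitz on $\cN_0$. By Kirszbraun's theorem, a Lipschitz map from a subset of a Hilbert space to a Hilbert space extends with the same constant. Let $q$ be such an extension, followed by the projection onto the unit ball.

For $x\in\cN$, choose $y\in\cN_0$ within distance $L^{-A}$. Then
$$
\|P_x-q_x^2\|_1\le2\Hel(P_x,P_y)+2\|q_x-q_y\|_2\le CL^{-A}.
$$
Both $\xi$ and $\zeta$ lie in $\cN$ with probability $1-O(L^{-A})$, so \eqref{dec} gives the result.
\end{proof}

To return to $Y$, put $\alpha(\Pi)=\sup_{D,D'}|(\Pi-\Pi^0)(D\times D')|$ and $\beta(\Pi)=\frac12\|\Pi-\Pi^0\|_1$. By stationarity, $\alpha_Y(n)$ and $\beta_Y(n)$ are the coefficients between $(Y_k)_{k\le-1}$ and $(Y_k)_{k\ge n-1}$. Condition on $T_{n-2}=2L$ and shift time by $L$. The two sequences become the samples of $X$ at independent Poisson processes on $(-\infty,-L)$ and $(L,\infty)$, and their marginal laws do not depend on $L$. Any fixed number of their first terms comes from $\pm[L,M]$ with probability tending to one as $M\to\infty$. Since $\P(T_{n-2}<n/2)\le Ce^{-cn}$, we obtain
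\begin{equation}\label{reduce}
\alpha_Y(n)\le\sup_{L\ge n/4,\,M}\alpha(\Pi)+Ce^{-cn},\qquad\beta_Y(n)\le\sup_{L\ge n/4,\,M}\beta(\Pi)+Ce^{-cn}.
\end{equation}
Taking $F(x)=\int_Dq_x^2d\nu$ and $G(x)=\int_{D'}q_x^2d\nu$ in Proposition~\ref{repr}, we also obtain
\begin{equation}\label{lipcov}
\alpha(\Pi)\le\sup_{F,G}|\cov(F(\xi),G(\zeta))|+CL^{-A},
\end{equation}
where the supremum is over $C$-Lipschitz functions $F,G:\cH\to[0,1]$.

\section{Strong mixing coefficient under long memory}\label{sec:long}

We need Borell's inequality \cite{Bo}, in the functional form found in \cite{MN}. Let $(N_j,N_j')$, $j\le p$, be independent pairs of jointly normal standard variables with correlation $\rho\in(0,1)$. Let $F,G:\R^p\to[0,1]$ be measurable, with $\E F(N)=\P(N_1\le a)$ and $\E G(N')=\P(N_1'\le a')$. Then $\E[F(N)G(N')]\le\P(N_1\le a,N_1'\le a')$.

The derivative in $\rho$ of this last probability is the bivariate normal density at $(a,a')$, which is at most $(2\pi\sqrt{1-\rho^2})^{-1}$. Applying the inequality to $F$ and to $1-F$, we get
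\begin{equation}\label{borell}
|\cov(F(N),G(N'))|\le\frac1{2\pi}\arcsin\rho .
\end{equation}
This bound extends to any two jointly Gaussian vectors whose canonical correlations $\rho_j$ are at most $\rho$. Indeed, write the canonical coordinates of the second vector as $(\rho_j/\rho)N_j'$ plus independent noise, and average $G$ over the noise.

Let $K$ be the operator on $\cH$ given by $\langle u,Kv\rangle=\cov(\langle u,\xi\rangle,\langle v,\zeta\rangle)$.

\begin{Lem}\label{gauss}
Let $F,G:\cH\to[0,1]$ be $\ell$-Lipschitz, and let $q$ be an $\ell$-Lipschitz map from $\cH$ to the unit ball of $L^2(\nu)$.
\begin{enumerate}
\item[(a)] $|\cov(F(\xi),G(\zeta))|\le\ell^2\|K\|_{\rm op}$.
\item[(b)] $\|\E[q_\xi^2\otimes q_\zeta^2]-\E[q_\xi^2]\otimes\E[q_\zeta^2]\|_1\le4\ell^2\|K\|_{\rm HS}$.
\item[(c)] Suppose that for some $\rho\in(0,1)$, some $\varepsilon>0$ and all $u,v$,
$$
|\langle u,Kv\rangle|\le\rho\Big(\sqrt{\var\langle u,\xi\rangle\var\langle v,\zeta\rangle}+\varepsilon^2\|u\|\|v\|\Big).
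$$
Then $|\cov(F(\xi),G(\zeta))|\le\frac1{2\pi}\arcsin\rho+\ell\varepsilon$.
\end{enumerate}
\end{Lem}

\begin{proof}
By orthogonal projection and bounded convergence, we may assume that $\cH$ has finite dimension. By mollification, we may assume that $F,G,q$ are smooth with bounded derivatives. Let $\zeta'$ be an independent copy of $\zeta$, and put $\zeta_\tau=\tau\zeta+\sqrt{1-\tau^2}\zeta'$. Gaussian integration by parts gives the interpolation formula
$$
\E\Psi(\xi,\zeta)-\E\Psi(\xi,\zeta')=\int_0^1\sum_{j,l}K_{jl}\,\E\,\partial_{x_j}\partial_{y_l}\Psi(\xi,\zeta_\tau)\,d\tau .
$$
For (a), take $\Psi(x,y)=F(x)G(y)$.

For (b), take $\Psi(x,y)=\iint\varphi\,(q_x^2\otimes q_y^2)\,d\nu\,d\nu$ with $|\varphi|\le1$. The matrix of mixed derivatives is $4(Dq_x)^*S\,Dq_y$, where $S$ is the integral operator with kernel $\varphi\,(q_x\otimes q_y)$. Since $\|S\|_{\rm HS}\le1$, this matrix has Hilbert--Schmidt norm at most $4\ell^2$.

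For (c), obtain $\tilde\xi,\tilde\zeta$ by adding to $\xi,\zeta$ independent Gaussian noises of covariance $\varepsilon^2\mathrm{Id}$. By the Cauchy--Schwarz inequality, the canonical correlations of $\tilde\xi$ and $\tilde\zeta$ are at most $\rho$. Hence \eqref{borell} applies to $\tilde F=\E[F(\xi)\mid\tilde\xi]$ and $\tilde G=\E[G(\zeta)\mid\tilde\zeta]$. Given $\tilde\xi$, the vector $\xi$ is Gaussian with covariance at most $\varepsilon^2\mathrm{Id}$. Poincar\'e's inequality then gives $\|F(\xi)-\tilde F\|_2\le\ell\varepsilon$, and similarly for $G$. All four variables have standard deviation at most $1/2$, so the two covariances differ by at most $\ell\varepsilon$.
\end{proof}

Write $K=K_X-K_U$, where $K_X$ and $K_U$ are defined like $K$, with $X$ and $U$ in place of $V$. For $t,t'\in I$, the kernel $\cov(U(-t),U(t'))$ and its derivatives are $O((t+t')^{-p})$ for every $p$. Therefore
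\begin{equation}\label{KU}
\|K_U\|_{\rm HS}\le CL^{-A}.
\end{equation}
For $u\in\cH$, put $u_j=w^2u^{(j)}\mathbf 1_I$ and $e_u(\lambda)=\sum_{j\le m}(i\lambda)^j\hat u_j(\lambda)$. Then
\begin{equation}\label{spec}
\var\langle u,X\rangle=\var\langle u,\check X\rangle=\int|e_u|^2f_X,\qquad\langle u,K_Xv\rangle=\int e_ue_vf_X .
\end{equation}
For any function $g$ with finite absolute moments of all orders,
\begin{equation}\label{time}
\int e_ue_v\,g=\sum_{j,l\le m}\iint u_j(t)v_l(t')\,\hat g^{(j+l)}(t+t')\,dt\,dt' .
\end{equation}

\begin{Lem}\label{hankel}
Let $s>7\kappa$ and $D\ge1$. Let $g$ be a complex function with $\|g\|_{\Lambda^s}\le D$ and $\int(1+|\lambda|)^p|g|\le C_p$ for all $p$. Then
$$
\Big|\int e_ue_v\,g\Big|\le CD\,L^{7\kappa-s}\|u\|\|v\|,
$$
where $C$ depends on $g$ only through the constants $C_p$.
\end{Lem}

\begin{proof}
Choose a smooth $\varphi$ supported in $[1/2,2]$ with $\sum_N\varphi(t/N)=1$ for $t>0$, where $N$ runs over the powers of 2. Define $g_N$ by $\hat g_N(t)=\varphi(t/N)\hat g(t)$. Then $g_N$ is the convolution of $g$ with $Nk(N\,\cdot)$, where $k$ is a Schwartz function whose moments all vanish. So for $N\ge1$,
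$$
|g_N|\le CDN^{-s}\qquad\text{and}\qquad|g_N(\lambda)|\le C_p'N(1+|\lambda|)^{-p}.
$$
Take the geometric mean of these bounds, with weight $\kappa/(1+s)$ on the second and with $p$ large. This gives $|g_N(\lambda)|\le CDN^{\kappa-s}(1+|\lambda|)^{-2m}$.

In \eqref{time} we have $t+t'\ge2L$, so we may replace $g$ by $\sum_{N\ge L}g_N$. The term with index $N$ involves only $t,t'\le2N$, and $\|u_j\mathbf 1_{[L,2N]}\|_2\le CN^{3\kappa}\|u\|$. By Plancherel's formula, that term is at most $CDN^{7\kappa-s}\|u\|\|v\|$. Summing over $N$ proves the lemma.
\end{proof}

\begin{thm}\label{long}
Assume $H_X$ and $H_T$. Let $f_X(\lambda)=|\lambda|^{-2d}\phi(\lambda)$, where $0<d<1/2$, $\phi(0)>0$ and $\phi\in\Lambda^s$ for some $s>0$. Then there are $c,C>0$ such that
$$
\frac d2\le\alpha_Y(n)\le\frac d2+Cn^{-c}\qquad\text{for all }n\ge1 .
$$
\end{thm}

\begin{proof}
\emph{Upper bound.} We may assume that $s<1$. Take $A=1$ and $\kappa=s/14$. Let $k$ be a smooth probability density with compact support in $(0,\infty)$, and put
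$$
\gamma(\lambda)=\cos(\pi d)\,\phi(0)\,(-i\lambda)^{-2d}\,\hat k(\lambda).
$$
This function is analytic and rapidly decreasing in the upper half-plane, and its singularity at 0 is integrable. By Cauchy's theorem, $\hat\gamma(t)=0$ for $t>0$. Hence \eqref{spec} and \eqref{time} give $\langle u,K_Xv\rangle=\int e_ue_v(f_X-\gamma)$.

Put $\delta=L^{-s/8}$. On the real line $(-i\lambda)^{-2d}=|\lambda|^{-2d}e^{\pm i\pi d}$, and $|1-\cos(\pi d)e^{\pm i\pi d}|=\sin(\pi d)$. It follows that
$$
|f_X-\gamma|\le(\sin(\pi d)+C\delta^s)f_X\qquad\text{on }[-2\delta,2\delta].
$$
The function $g=(f_X-\gamma)\chi_0(\cdot/\delta)$ satisfies the assumptions of Lemma~\ref{hankel} with $D=C\delta^{-2}$ and with constants $C_p$ independent of $\delta$. The remainder $f_X-\gamma-g$ is supported in $[-2\delta,2\delta]$, and we bound its contribution by the Cauchy--Schwarz inequality. This gives
$$
|\langle u,K_Xv\rangle|\le(\sin(\pi d)+C\delta^s)\sqrt{\var\langle u,\check X\rangle\var\langle v,X\rangle}+CL^{-s/4}\|u\|\|v\| .
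$$
By \eqref{compare} and \eqref{KU}, Lemma~\ref{gauss}(c) applies for large $L$, with $\rho=\sin(\pi d)+CL^{-c}$ and $\varepsilon=CL^{-s/8}$. Then \eqref{lipcov} gives $\alpha(\Pi)\le d/2+CL^{-c}$, and \eqref{reduce} gives the upper bound.

\emph{Lower bound.} For a compactly supported function $u$ of bounded variation, let $S_N(u)=N^{-1/2-d}\sum_ku(k/N)Y_k$. Given $(T_k)$, this variable is zero-mean Gaussian with variance
\begin{equation}\label{condvar}
\int|D_N(x)|^2|x|^{-2d}\phi(x/N)\,dx,\qquad D_N(x)=\frac1N\sum_ku(k/N)e^{ixT_k/N}.
\end{equation}
The functions $D_N$ are uniformly bounded, and $D_N(x)\to\hat u(x)$ almost surely by the law of large numbers. For $k\ge l$ we have $\E e^{ix(T_k-T_l)/N}=z^{k-l}$, where $z=(1-ix/N)^{-1}$. Summation by parts gives $|\sum_{k\ge l}u(k/N)z^{k-l}|\le C/|1-z|$. Therefore $\E|D_N(x)|^2\le C(|x|^{-1}+N^{-1})$.

The range $|x|>x_0$ thus contributes at most $C(x_0^{-2d}+N^{-2d})$ to the mean of \eqref{condvar}. So \eqref{condvar} converges in $L^1$ to $\phi(0)\int|\hat u(x)|^2|x|^{-2d}dx$. By linearity in $u$, the pair $(S_N(u),S_N(v))$ converges in law to a Gaussian pair. Its covariance form is a positive multiple of $\iint u(x)v(y)|x-y|^{2d-1}dx\,dy$.

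Take $v(y)=y^{-1/2-d}\mathbf 1_{[1,e^a]}(y)$ and $u=\check v$. In logarithmic coordinates we see that, as $a\to\infty$,
$$
\frac1a\iint v(x)v(y)|x\pm y|^{2d-1}dx\,dy\longrightarrow\int_0^\infty y^{-1/2-d}|1\pm y|^{2d-1}dy .
$$
These limits are beta integrals. By the reflection formula, the correlation of the Gaussian pair tends to
$$
\frac{\mathrm B(\frac12-d,\frac12-d)}{2\,\mathrm B(\frac12-d,2d)}=\frac{\sin(2\pi d)}{2\cos(\pi d)}=\sin(\pi d).
$$
For $N\ge n$, the events $\{S_N(u)>0\}$ and $\{S_N(v)>0\}$ are admissible in the definition of $\alpha_Y(n)$. For a zero-mean Gaussian pair with correlation $\rho$, the indicators of positivity have covariance $\frac1{2\pi}\arcsin\rho$. Letting $N\to\infty$ and then $a\to\infty$ gives $\alpha_Y(n)\ge d/2$.
\end{proof}

\begin{remm}
The limit $d/2$ also holds for rough processes such as the fractional Ornstein--Uhlenbeck process, where it is simply inherited from $X$. Suppose that $(1-i\lambda)^p\phi(\lambda)$ is bounded, uniformly continuous and bounded away from zero, for some $p\ge2$. It is then uniformly within $\varepsilon$ of an entire function $\phi_\tau$ of some exponential type $\tau$. The function $\gamma=\cos(\pi d)(-i\lambda)^{-2d}(1-i\lambda)^{-p}\phi_\tau$ satisfies $\hat\gamma=0$ on $(\tau,\infty)$ and $|f_X-\gamma|\le(\sin(\pi d)+C\varepsilon)f_X$ everywhere. By \eqref{borell}, $\lim_{t\to\infty}\alpha_X(t)\le d/2$, and $\alpha(\Pi)\le\alpha_X(2L)$. Neither \eqref{reduce} nor the lower bound used the smoothness of the paths.
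\end{remm}

\section{Short memory and the role of the sampling times}\label{sec:short}

\subsection{Rates of strong mixing and absolute regularity}

A Gaussian sequence whose spectral density is positive and $s$-H\"older mixes at the rate $n^{-s}$; see \cite{IR}. The sampled process has the same exponent, and positivity is not needed.

\begin{thm}\label{short}
Assume $H_X$ and $H_T$, and let $s>0$ and $\varepsilon>0$.
\begin{enumerate}
\item[(i)] If $f_X\in\Lambda^s$, then $\alpha_Y(n)=O(n^{-s+\varepsilon})$.
\item[(ii)] If $\int|t|^{2s+1}\sigma_X(t)^2dt<\infty$, then $\beta_Y(n)=O(n^{-s+\varepsilon})$.
\end{enumerate}
\end{thm}

\begin{proof}
Take $A=s+1$ and $7\kappa<\min(s,\varepsilon,1)$.

(i) Lemma~\ref{hankel} with $g=f_X$, together with \eqref{KU}, gives $\|K\|_{\rm op}\le CL^{7\kappa-s}$. Apply Lemma~\ref{gauss}(a), \eqref{lipcov} and \eqref{reduce}.

(ii) By the definition of the norm of $\cH$,
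$$
\|K_X\|_{\rm HS}^2=\sum_{j,l\le m}\iint_{I^2}w(t)^2w(t')^2\sigma_X^{(j+l)}(t+t')^2dt\,dt'\le C\sum_{l\le2m}\int_{2L}^\infty t^{1+12\kappa}\sigma_X^{(l)}(t)^2dt .
$$
The assumption implies $\sigma_X\in L^1$, so $f_X$ is bounded. By $H_X$, every derivative of $\sigma_X$ then lies in $L^2$. Also $\int_N^\infty\sigma_X^2\le CN^{-2s-1}$. We use the inequality $\|\sigma_X^{(l)}\|_2\le C\|\sigma_X\|_2^{1-l/p}\|\sigma_X^{(p)}\|_2^{l/p}$ on the half-line $(N,\infty)$, with $p$ large. It gives
$$
\int_N^\infty\big(\sigma_X^{(l)}\big)^2\le CN^{-2s-1+2\kappa},\qquad l\le2m .
$$
Summing over dyadic intervals, we get $\|K_X\|_{\rm HS}\le CL^{7\kappa-s}$. Apply \eqref{KU}, Lemma~\ref{gauss}(b), Proposition~\ref{repr} and \eqref{reduce}.
\end{proof}

In particular, $\beta_Y(n)$ decreases faster than any power when $\sigma_X(t)=e^{-t^2}$, or when $f_X$ is smooth with compact support. The next corollary shows that the exponents in Theorem~\ref{short} cannot be improved.

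\begin{Cor}
Assume $H_T$, and let $X$ be a zero-mean stationary Gaussian process with $\sigma_X(t)=(1+t^2)^{-b/2}$. If $0<b<1$, then $\alpha_Y(n)\to(1-b)/4$. If $b>1$, then $\alpha_Y(n)$ and $\beta_Y(n)$ are both $n^{1-b+o(1)}$.
\end{Cor}

\begin{proof}
All spectral moments are finite, because $\sigma_X$ is smooth. If $b=1-2d<1$, then $f_X=|\lambda|^{-2d}\phi$ with $\phi(\lambda)=c|\lambda|^d\mathrm K_d(|\lambda|)$, where $\mathrm K_d$ is the modified Bessel function. This $\phi$ belongs to $\Lambda^{2d}$ and is positive at 0, so Theorem~\ref{long} applies.

Let $b=1+s>1$. The dyadic pieces of $f_X$ are bounded by $C\int_{N/2}^{2N}\sigma_X\le CN^{-s}$, so $f_X\in\Lambda^s$. The condition in Theorem~\ref{short}(ii) holds for every exponent smaller than $s$. This gives the upper bounds.

For the lower bound, put $S=\sum_{-n<k\le0}Y_k$ and $S'=\sum_{n\le k<2n}Y_k$. Then $\cov(S,S')\ge n^2\E\sigma_X(T_{3n})\ge cn^{1-s}$. For $p>2$, conditional Gaussianity gives
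$$
\|S\|_p^2=\|S'\|_p^2\le C_p\,n\sum_{k\ge0}\|\sigma_X(T_k)\|_{p/2}\le C_p'\,n .
$$
Davydov's inequality $|\cov(S,S')|\le C\alpha_Y(n)^{1-2/p}\|S\|_p\|S'\|_p$ now gives $\alpha_Y(n)^{1-2/p}\ge c_pn^{-s}$. Since $p$ is arbitrary, the result follows.
\end{proof}

\subsection{Observed sampling times}

Both theorems fail if the sampling intervals are added to the data.

\begin{prop}\label{stamps}
Assume $H_X$ and $H_T$, and suppose that $f_X$ vanishes outside $[-\Omega,\Omega]$, with $\Omega<\pi$. Then $Z_k=(Y_k,T_k-T_{k-1})$ satisfies $\alpha_Z(n)=1/4$ for every $n\ge1$.
\end{prop}

\begin{proof}
By the Cartwright--Levinson theorem \cite{Le}, a nonzero entire function of exponential type at most $\Omega$ that is bounded on $\R$ has at most $(\Omega/\pi+o(1))x$ zeros in each of $[0,x]$ and $[-x,0]$. This applies to $t\mapsto\E[GX_t]$, for every nonzero $G$ in the closed linear span of $X$. The Poisson points have density $1>\Omega/\pi$. So for almost every $(T_k)$, each of the families $(X_{T_k})_{k\le0}$ and $(X_{T_k})_{k\ge n}$ is total in this span. It follows that $\E[X_t\mid Z_k,k\le0]=X_t$ and $\E[X_{T_n+t}\mid Z_k,k\ge n]=X_{T_n+t}$ for all $t$.

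Write $X_t=\int e^{i\lambda t}\mathcal Z(d\lambda)$. Choose $\lambda_0>0$ with $f_X(\lambda_0)>0$. For $0<\delta<\lambda_0$, let
$$
G_t=c_\delta\int_{|\lambda-\lambda_0|<\delta}e^{i(\lambda-\lambda_0)t}\mathcal Z(d\lambda),
$$
normalized to be standard complex Gaussian. The modulus $|G_t|$ is a fixed functional of $X_{t+\cdot}$. Hence $|G_0|$ is a function of $(Z_k)_{k\le0}$, and $|G_{T_n}|$ is a function of $(Z_k)_{k\ge n}$. Moreover $\E|G_{T_n}-G_0|^2\le\delta^2\E T_n^2$. As $\delta\to0$, the covariance of the events that these two moduli exceed their common median tends to $1/4$.
\end{proof}

For example, $f_X(\lambda)=|\lambda|^{-2d}(1-\lambda^2)_+$ satisfies condition $H_f$ of \cite{OPR}. For this density, the strong mixing coefficients of $X$, of the regular sample $(X_k)_{k\in\Z}$ and of $Z$ all equal $1/4$, whereas those of $Y$ tend to $d/2$.

\begin{remm}
Our results do not cover jumps of $\phi$, which condition $H_f$ allows. They also leave open the cases of poles away from the origin and of renewal processes other than the Poisson process.
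\end{remm}

\section*{Appendix: Proofs of Lemmas \ref{interp} and \ref{flat}}

Lemma~\ref{interp} is a weighted variant of known results on interpolation at clustered nodes; see \cite{BKL}. The use of divided differences in Lemma~\ref{flat} is familiar from the study of level crossings; see \cite{AW}. We give direct proofs.

\begin{proof}[Proof of Lemma \ref{interp}]
Let $\omega$ be a complex Schwartz function with $\supp\hat\omega\subset J$ and with no zero in $[-1,1]$. It suffices to take for $\hat\omega$ a narrow nonnegative bump. Let $\pi_j=\pi_0(\cdot-j)$, $j\in\Z$, be a smooth partition of unity with $\supp\pi_j\subset[j-1,j+1]$. Let $c_j$ be the unweighted Sobolev norm of order $m$ of $h$ on $[j-1,j+1]$, so that $\sum_jw(j)^2c_j^2\le C\|h\|_\R^2$. We allow $h$ to be complex and take $R\ge4$. The constants below do not depend on $R$.

Let $p_j$ be the Lagrange polynomial of $h\pi_j/\omega(\cdot-j)$, extended by zero, at the nodes $B\cap[j-R/2,j+R/2]$. Put $p_j=0$ if there are no nodes. There are at most $m$ nodes, and the interpolated function has $C^{m-1}$ norm at most $Cc_j$. The coefficients in Newton's form of $p_j$ are thus at most $Cc_j$, however close the nodes are. So $p_j$ and its derivatives are bounded by $Cc_j(R+|t-j|)^m$. The function $g_j=\omega(\cdot-j)p_j$ has $\supp\hat g_j\subset J$, and
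\begin{equation}\label{gj}
|g_j^{(l)}(t)|\le Cc_jR^m(1+|t-j|)^{-m-4},\qquad l\le m .
\end{equation}
Put $\tilde g_j(t)=\chi_0(4(t-j)/R)\,g_j(t)$. This function vanishes for $|t-j|\le R/4$, so
\begin{equation}\label{gjt}
|\tilde g_j^{(l)}(t)|\le Cc_jR^{-1}(1+|t-j|)^{-3},\qquad l\le m .
\end{equation}

We claim that $h\pi_j=g_j-\tilde g_j$ at every $t\in B$. If $|t-j|\le R/4$, this is the interpolation property. If $R/4<|t-j|\le R/2$, then $g_j=h\pi_j=0$ at $t$. If $|t-j|>R/2$, then $h\pi_j=0$ and $g_j=\tilde g_j$ at $t$.

Define linear operators by $\mathcal Gh=\sum_jg_j$ and $\mathcal Eh=-\sum_j\tilde g_j$. Then $h=\mathcal Gh+\mathcal Eh$ on $B$. From \eqref{gj}, \eqref{gjt}, the bound $w(t)\le w(j)(1+|t-j|)$ and Young's inequality,
$$
\|\mathcal Gh\|_\R\le CR^m\|h\|_\R,\qquad\|\mathcal Eh\|_\R\le CR^{-1}\|h\|_\R .
$$
Fix $R$ so large that $CR^{-1}\le1/2$. Then $g=\operatorname{Re}\sum_{k\ge0}\mathcal G\mathcal E^kh$ has the required properties.
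\end{proof}

\begin{proof}[Proof of Lemma \ref{flat}]
We may assume that $\varepsilon\le1$. Let $t_1,\dots,t_r$ be distinct points in an interval of length $R+1$. Then
$$
\det\cov(X'_{t_1},\dots,X'_{t_r})=\Gamma(t_1,\dots,t_r)\prod_{k<l}(t_k-t_l)^2,
$$
where $\Gamma$ is the Gram determinant of the divided differences $X'[t_1,\dots,t_k]$, $k\le r$. By $H_X$, $\Gamma$ extends continuously to coinciding nodes. It never vanishes, because these variables are represented in $L^2(f_X)$ by linearly independent entire functions of $\lambda$. By stationarity and compactness, $\Gamma\ge c$. By \eqref{compare}, for large $L$, the covariance determinant of $(V'(t_k))_{k\le r}$ is also at least $c\prod_{k<l}(t_k-t_l)^2$.

Put $\delta=\varepsilon^{1/r}$. If the $r$ points are $\delta$-separated, bounding the Gaussian density gives
$$
\P\big(|V'(t_k)|\le\varepsilon\text{ for all }k\le r\big)\le C\varepsilon^r\delta^{-r^2/2}=C\varepsilon^{r/2}.
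$$
The moment to be estimated is the integral of $\P(|V'(t_k)|\le\varepsilon\text{ for all }k\le r^2)$ over $[j,j+R+1]^{r^2}$. The configurations that contain $r$ points which are $\delta$-separated contribute at most $C\varepsilon^{r/2}$. In any other configuration, a maximal $\delta$-separated subfamily has fewer than $r$ points, and all the remaining points lie within $\delta$ of it. These configurations have volume at most $C\delta^{r^2-r}=C\varepsilon^{r-1}\le C\varepsilon^{r/2}$.
\end{proof}

\end{document}
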